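\documentclass[onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Coded Caching with a Parity Server without Pairing Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching lowers peak traffic by making one broadcast useful to several users. We study a system in which two data servers hold $N/2$ files each, a parity server holds their XOR, and each of $K$ users can cache $M$ files, where $t=KM/N$ is an integer. Luo et al.\ and Cheng et al.\ served such a system by pairing the messages of the Maddah-Ali--Niesen (MN) scheme through bipartite matchings. For symmetric requests their rate per server is half the MN rate, plus a loss when $t$ is odd. We show in a few lines that if each packet is cut in two, then half the MN rate is achievable for every integer $t$ and all requests. This implies the main theorem of Cheng et al.\ and uses no matching. For symmetric requests we also give a one-line pairing rule that keeps packets whole and leaves no more messages unpaired than theirs. The first scheme extends to more data servers protected by a systematic linear MDS code.
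\end{abstract}

\section{Introduction}
A content delivery network has to be built for its busiest hours, although much of its capacity is idle at other times. The idle capacity can be used to fill caches located at the users. Maddah-Ali and Niesen \cite{MN} showed how to do this so that a single coded message later serves many different requests. For one server with $N$ files and $K$ users who cache $M$ files each, their scheme (the MN scheme) broadcasts $R_{MN}=\frac{K-t}{t+1}$ files. Here $t=\frac{KM}{N}$, which is assumed to be an integer throughout this paper.

Luo, Aggarwal and Peleato \cite{LAP} considered a library divided between two data servers $A$ and $B$, with a third server $P$ holding the parity, as in RAID-4. Every server has its own broadcast channel and can combine only the data it stores. The rate is the largest amount, measured in files, that any one server sends. They observed that certain pairs of MN messages can be delivered with one transmission per server. This gives the rate $(\frac12+\frac16\Delta)R_{MN}$, where $\Delta$ is the fraction of messages left without a partner. For symmetric requests, meaning that $A$ and $B$ receive equally many, they paired all messages when $t$ is even. Cheng, Zhang, Jiang and Wei \cite{CZJW} lowered the unpaired fraction for odd $t$. Their proof divides the critical messages into twelve classes, tabulates the degrees between classes, and applies Hall's theorem to graphs selected by computer for three ranges of $M/N$. We are not aware of a simpler proof in the literature.

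In this paper we obtain their theorem from a stronger statement with a much shorter proof: once every packet is cut into two halves, the rate
\[
R=\tfrac12R_{MN}
\]
is achievable for even and odd $t$, and for symmetric and asymmetric requests (Theorem \ref{th-main}). The contents of the servers and of the caches are unchanged. The whole argument is the display \eqref{eq-half} and the proof of Lemma \ref{le-half}. Since the theorem of \cite{CZJW} can also be read as a statement about pairing whole packets, we give a short proof of that form too (Theorem \ref{th-pair}).

The ingredients are known. Sending a user an unrequested packet, which the parity then converts into a requested one, is the idea of \cite{LAP}; that paper also notes that half the MN rate is attainable when all requests go to one server. Reading two items from $A$, $B$ and $A\oplus B$ with one access to each is the basic example of a batch code \cite{IKOS}. Letting every server run the MN delivery on its own coded data appears in the work of Mital, G\"und\"uz and Ling \cite{MGL}, where each file is striped across the servers. Our contribution is the observation that these ideas together remove the pairing loss when files are stored whole.

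Section \ref{sec-pre} fixes notation and states the theorem of \cite{CZJW}. Section \ref{sec-three} proves it. Section \ref{sec-general}, which is not needed for that proof, treats more servers and gives a matching worst-case lower bound for three servers under the MN placement when $N\ge2K$. Section \ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}
\subsection{MN scheme}
Let $\cK=\{1,\ldots,K\}$ be the set of users. We assume $0\le t<K$, since nothing has to be sent when $t=K$. As usual, the file length is taken to be divisible by the number of parts into which a file is cut.
\begin{itemize}
\item \emph{Placement.} Every file $W_i$ is cut into $\binom Kt$ equal packets $W_{i,\cT}$, one for each $t$-subset $\cT\subseteq\cK$. User $k$ caches $W_{i,\cT}$ exactly when $k\in\cT$.
\item \emph{Delivery.} If user $k$ requests $W_{d_k}$, the server broadcasts $\bigoplus_{k\in\cS}W_{d_k,\cS\setminus\{k\}}$ for every $(t+1)$-subset $\cS\subseteq\cK$. A member of $\cS$ has cached all terms but its own, and so learns that term.
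\end{itemize}
The amount sent is $R_{MN}=\binom K{t+1}\big/\binom Kt$ files.

\subsection{The schemes in \cite{LAP} and \cite{CZJW}}
For $1\le i\le N/2$, server $A$ stores the file $A_i$, server $B$ stores the file $B_i$, and server $P$ stores $P_i=A_i\oplus B_i$. All servers know the requests, and all users hear the three channels without error. The caches are filled by the MN placement. Writing $P_{i,\cT}=A_{i,\cT}\oplus B_{i,\cT}$, we see that
\begin{equation}\label{eq-known}
\text{user $k$ knows $A_{i,\cT}$, $B_{i,\cT}$ and $P_{i,\cT}$ for all $i$ whenever $k\in\cT$.}
\end{equation}
The requests partition $\cK$ into $\cK_A$ and $\cK_B$: user $k$ wants $A_{d_k}$ if $k\in\cK_A$, and $B_{d_k}$ if $k\in\cK_B$.

Two distinct $(t+1)$-subsets form an \emph{effective pair} $(\cS_1,\cS_2)$ if $\cS_1\setminus\cS_2\subseteq\cK_A$ and $\cS_2\setminus\cS_1\subseteq\cK_B$. Both earlier schemes choose disjoint effective pairs. They spend one transmission of every server on each pair, and one transmission of two servers on each remaining subset. The result to be reproved is the following.

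\begin{theorem}[{\cite[Theorem 3]{CZJW}}]\label{th-old}
Let $|\cK_A|=|\cK_B|$ and $\lambda=M/N$. With the MN placement, the rate $\frac12R_{MN}$ is achievable for even $t$, and the rate $(\frac12+\frac16\Delta')R_{MN}$ is achievable for odd $t$. Here $\Delta'\ge0$ is the fraction of subsets left unpaired in \cite{CZJW}, and
\[
\Delta'\le o(1)+\frac13\begin{cases}
|1-3\lambda|(1-\lambda)+\lambda^2,& 0<\lambda\le\frac{3-\sqrt5}{2},\\
|2\lambda-1|,& \frac{3-\sqrt5}{2}<\lambda\le\frac{\sqrt5-1}{2},\\
(1-\lambda)^2+\lambda|3\lambda-2|,& \frac{\sqrt5-1}{2}<\lambda<1,
\end{cases}
\]
as $K\to\infty$ with $\lambda$ fixed.
\end{theorem}
The last relation is written with $\approx$ in \cite{CZJW}; what is derived there is the upper estimate shown. Our results improve on the exact value of $\Delta'$, so the distinction will not matter.

\subsection{Research motivation}
The two sets of an effective pair have to be distinct for one reason only: if $\cS_1=\cS_2$, each user receives the same packet twice. Suppose, however, that the two deliveries carry different halves of that packet. Then every subset can be its own partner, and there is no matching left to find.

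\section{Simplified schemes for three servers}\label{sec-three}
\subsection{Half packets}
Write each packet $X_{i,\cT}$, where $X\in\{A,B,P\}$, as a first half $X^1_{i,\cT}$ followed by a second half $X^2_{i,\cT}$. For every $(t+1)$-subset $\cS$, the servers $A$, $B$ and $P$ broadcast, respectively,
\begin{equation}\label{eq-half}
\begin{split}
m^A_\cS&=\bigoplus_{j\in\cS}A^1_{d_j,\cS\setminus\{j\}},\qquad\qquad
m^B_\cS=\bigoplus_{j\in\cS}B^2_{d_j,\cS\setminus\{j\}},\\
m^P_\cS&=\bigoplus_{j\in\cS\cap\cK_A}P^2_{d_j,\cS\setminus\{j\}}\ \oplus
\bigoplus_{j\in\cS\cap\cK_B}P^1_{d_j,\cS\setminus\{j\}}.
\end{split}
\end{equation}
Each server uses only its own data.

\begin{example}
Let $K=N=2$ and $M=1$, so that $t=1$, and omit the file index. Suppose that user $1$ wants $A$ and user $2$ wants $B$. The only subset is $\{1,2\}$, so no effective pair exists and the pairing method has rate $\frac13$. The messages \eqref{eq-half} are
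\[
A^1_{\{2\}}\oplus A^1_{\{1\}},\qquad B^2_{\{2\}}\oplus B^2_{\{1\}},\qquad P^2_{\{2\}}\oplus P^1_{\{1\}}.
\]
User $1$ learns $A^1_{\{2\}}$ and $B^2_{\{2\}}\oplus P^2_{\{2\}}=A^2_{\{2\}}$. User $2$ learns $B^2_{\{1\}}$ and $A^1_{\{1\}}\oplus P^1_{\{1\}}=B^1_{\{1\}}$. The rate is $\frac14$.
\end{example}

\begin{lemma}\label{le-half}
Every user recovers its requested file from its cache and the messages \eqref{eq-half}.
\end{lemma}
\begin{proof}
User $k$ lacks only the packets with $k\notin\cT$. Fix such a $\cT$ and put $\cS=\cT\cup\{k\}$. For $j\ne k$ we have $k\in\cS\setminus\{j\}$, so by \eqref{eq-known} the user can cancel all terms with $j\ne k$ from the three messages. It is left with
\[
A^1_{d_k,\cT},\qquad B^2_{d_k,\cT},\qquad\text{and}\qquad
\begin{cases}P^2_{d_k,\cT}&\text{if }k\in\cK_A,\\[2pt] P^1_{d_k,\cT}&\text{if }k\in\cK_B.\end{cases}
\]
In the first case it computes $A^2_{d_k,\cT}=B^2_{d_k,\cT}\oplus P^2_{d_k,\cT}$, and in the second $B^1_{d_k,\cT}=A^1_{d_k,\cT}\oplus P^1_{d_k,\cT}$. It now has both halves of the packet it wants.
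\end{proof}

Each server sends $\binom K{t+1}$ half packets, and a file consists of $2\binom Kt$ half packets. We have therefore proved the following.

\begin{theorem}\label{th-main}
In the three-server system with the MN placement and each packet cut in two, the rate $\frac12R_{MN}$ is achievable for every integer $t$ and all requests.
\end{theorem}

Since $\Delta'\ge0$, both rates in Theorem \ref{th-old} are achievable, for every $K$ and in all three ranges of $\lambda$.

\subsection{Whole packets}
Theorem \ref{th-main} doubles the number of parts of a file. We now show, independently, that Theorem \ref{th-old} also has a short proof within the pairing method. The delivery step is due to \cite{LAP}; we include its proof.

\begin{lemma}[\cite{LAP}]\label{le-pair}
If all but $u$ of the $(t+1)$-subsets are grouped into disjoint effective pairs, then the requests can be met with at most $\frac12\big(\binom K{t+1}-u\big)+\lceil 2u/3\rceil$ whole packets from each server.
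\end{lemma}
\begin{proof}
For a server $X$ put $X(\cS)=\bigoplus_{j\in\cS}X_{d_j,\cS\setminus\{j\}}$. By \eqref{eq-known}, this message gives $X_{d_k,\cS\setminus\{k\}}$ to each $k\in\cS$. For an unpaired $\cS$, any two servers send these messages. This suffices because any two of $A_{i,\cT},B_{i,\cT},P_{i,\cT}$ determine the third. If the servers take turns to stay silent, each sends at most $\lceil2u/3\rceil$ such packets.

For a pair $(\cS_1,\cS_2)$ the three servers send $A(\cS_1)$, $B(\cS_2)$ and
\[
\bigoplus_{j\in\cS_1\cap\cK_B}P_{d_j,\cS_1\setminus\{j\}}\ \oplus
\bigoplus_{j\in\cS_2\cap\cK_A}P_{d_j,\cS_2\setminus\{j\}}.
\]
Each $k\in\cS_1$ learns $A_{d_k,\cS_1\setminus\{k\}}$, which is what it wants if $k\in\cK_A$. If $k\in\cK_B$, then also $k\in\cS_2$, because the pair is effective. So the user can isolate $P_{d_k,\cS_1\setminus\{k\}}$ in the third message and compute $B_{d_k,\cS_1\setminus\{k\}}$. The argument for $\cS_2$ is symmetric.
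\end{proof}

Apart from the rounding of $2u/3$, which \cite{LAP} and \cite{CZJW} also disregard, this is the rate $(\frac12+\frac16\Delta^*)R_{MN}$ with $\Delta^*=u/\binom K{t+1}$. To choose the pairs we use the standard involution that proves $(1+x)^r(1-x)^r=(1-x^2)^r$ combinatorially.

\begin{theorem}\label{th-pair}
Let $|\cK_A|=|\cK_B|=r$. The $(t+1)$-subsets can be grouped into disjoint effective pairs with $u$ subsets left over, where $u=0$ for even $t$ and $u=\binom r{(t+1)/2}$ for odd $t$. In particular $\Delta^*\le\binom K{t+1}^{-1/2}$.
\end{theorem}
\begin{proof}
Write $\cK_A=\{a_1,\ldots,a_r\}$ and $\cK_B=\{b_1,\ldots,b_r\}$. Given $\cS$, \emph{find the least $i$ such that $\cS$ contains exactly one of $a_i,b_i$, and replace that user by the other.} The new set has the same least $i$, so the rule applied to it returns $\cS$. The two sets form an effective pair, with $\cS_1$ the one containing $a_i$. The rule is undefined only when $\cS$ is a union of sets $\{a_i,b_i\}$, and there are exactly $u$ such $\cS$. Finally, for odd $t$ the number of subsets with $(t+1)/2$ users on each side is $u^2$, so $u^2\le\binom K{t+1}$.
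\end{proof}

For fixed $\lambda\in(0,1)$, the fraction $\Delta^*$ thus tends to zero exponentially in $K$, and so satisfies all three estimates in Theorem \ref{th-old}.

We also have $\Delta^*\le\Delta'$ for every finite $K$. Let $t+1=2s$. If $s=r$, there is only one subset and no scheme can pair it. If $1\le s<r$, each of the three counts $n_1,n_2,n_3$ of unpaired subsets in \cite[Section III]{CZJW} is a sum of nonnegative terms, one of which is
\[
\frac{8K(t+1)}{(K-t-1)(t+3)(K-t+1)}\binom{r-1}{s}^2
=\frac{2s}{s+1}\cdot\frac{2(r-s)}{r-s+1}\cdot\frac ur\cdot u .
\]
The first three factors on the right are each at least $1$, so $u\le\min\{n_1,n_2,n_3\}$.

\section{General cases}\label{sec-general}
Asymmetric requests are already covered by Theorem \ref{th-main}. We turn to larger systems, and then ask whether the factor $\frac12$ can be lowered.

\subsection{More data servers}
Suppose that $L$ data servers hold $N/L$ whole files each and that there are $H\ge1$ parity servers. For every $i$, the $i$th files of the $L+H$ servers form, symbol by symbol, codewords of a systematic linear $[L+H,L]$ MDS code over a finite field. Thus the symbols of any $L$ servers in a given position determine those of all servers. The following scheme divides a request between its own server and the others, as is done for systems without caches in \cite{AJKKS}.

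\begin{theorem}\label{th-mds}
In this system, with the MN placement and each packet cut into $2L+H-1$ pieces, the rate $\frac{L}{2L+H-1}R_{MN}$ is achievable for every integer $t$ and all requests.
\end{theorem}
\begin{proof}
Put $c=L+H-1\ge L$, so that a packet has $L+c$ pieces. Let user $k$ request the $d_k$th file of some data server. For this user we assign $L$ piece positions to every server. The server holding the file gets the first $L$ positions. Label the other $c$ servers, and also the other $c$ positions, by the integers modulo $c$, and give server $y$ the positions $y,y+1,\ldots,y+L-1$. Each of these $c$ positions is then assigned to $L$ different servers.

For $k\notin\cT$, let $X[k,\cT]$ be the string of the $L$ pieces of $X_{d_k,\cT}$ in the positions assigned to server $X$ for user $k$. For every $(t+1)$-subset $\cS$, server $X$ sends $\sum_{j\in\cS}X[j,\cS\setminus\{j\}]$, which has the length of $\frac L{L+c}$ packets. A user $k\in\cS$ can compute the terms with $j\ne k$ from its cache, and so learns $X[k,\cS\setminus\{k\}]$ for every $X$. This gives it $L$ pieces of the wanted packet directly, and the other $c$ by the MDS property.
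\end{proof}

With one parity server the factor multiplying $R_{MN}$ is $\frac12$ for every $L$, and with two it is $\frac L{2L+1}$. The corresponding factors stated in \cite[Section IV]{CZJW} are $\frac{L-1}L$ and $\frac12+\frac{L-2}{2L+4}\Delta'$.

\subsection{Limits of further refinement}
The argument used for the single-server lower bound in \cite{WTP,YMA} adapts as follows. The result concerns the worst case over all requests; we make no optimality claim for symmetric requests or for other placements.

\begin{theorem}\label{th-lower}
In the three-server system with the MN placement and $N\ge2K$, there are requests for which every zero-error delivery has rate at least $\frac12R_{MN}$.
\end{theorem}
\begin{proof}
Let user $k$ request $A_k$. Let the packets $A_{k,\cT}$ with $k\in\cK$ and $\cT\subseteq\{k+1,\ldots,K\}$ vary freely, and set all other packets of the library to zero. The map $(k,\cT)\mapsto\{k\}\cup\cT$ shows that there are $\binom K{t+1}$ free packets. The signal of $B$ is constant, and the free packets in the cache of user $k$ all belong to $A_1,\ldots,A_{k-1}$. By running the decoders of users $1,\ldots,K$ in turn, we therefore recover all free packets from the signals of $A$ and $P$. One of these two signals must have the length of at least $\frac12\binom K{t+1}$ packets.
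\end{proof}

\section{Conclusion}\label{sec-con}
For two data servers, one parity server and integer $KM/N$, cutting each packet in two gives the rate $\frac12R_{MN}$ for all requests. This implies the main theorem of \cite{CZJW} without matchings, case distinctions on $M/N$ or asymptotic estimates. If packets must stay whole and the requests are symmetric, exchanging a single user pairs all but at most $\binom K{t+1}^{1/2}$ messages. We have not determined whether the rate of Theorem \ref{th-mds} is optimal when there are several parity servers.

\begin{thebibliography}{9}
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{LAP} T. Luo, V. Aggarwal, and B. Peleato, ``Coded caching with distributed storage,'' arXiv:1611.06591, 2016 (the version referred to here). Journal version: \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.

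\bibitem{CZJW} M. Cheng, Q. Zhang, J. Jiang, and R. Wei, ``Reduced transmission in multi-server coded caching,'' arXiv:1802.07410, 2018.

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. 36th ACM Symp. Theory of Computing}, 2004, pp. 262--271.

\bibitem{MGL} N. Mital, D. G\"und\"uz, and C. Ling, ``Coded caching in a multi-server system with random topology,'' arXiv:1712.00649, 2017; extended version, arXiv:2003.05058, 2020.

\bibitem{AJKKS} M. Akta\c{s}, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' arXiv:2009.01598, 2020.

\bibitem{WTP} K. Wan, D. Tuninetti, and P. Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE Information Theory Workshop}, 2016.

\bibitem{YMA} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, pp. 1281--1296, 2018.
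\end{thebibliography}

\end{document}
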